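# Matching Nature Is NP-Hard When Some Comparisons Are Missing

Claude

*Autonomous unpublished manuscript*

## Abstract

An unknown order $\rho$ on $n$ items is observed through a prescribed schedule of pairwise comparisons, each wrong independently with probability $p$. Following Rubinstein and Vardi [23], an order is *likelier than nature* if it explains the observations at least as well as $\rho$ does. When all pairs are compared and $p<1/2$ is constant, even a maximum-likelihood order can be found in polynomial time [8].

We show that this fails, already for the relaxed goal, when a few comparisons are missing. For every sufficiently small rational $p>0$ and every $\epsilon>0$, finding an order likelier than nature is NP-hard under randomized reductions, even if no pair is repeated and each item misses at most $n^\epsilon$ comparisons. Under the randomized Exponential Time Hypothesis, polylogarithmically many missing comparisons per item suffice, whereas with $O(\log n)$ the problem stays polynomial. If pairs may be repeated, hardness holds for every rational $p\in(0,1/2)$ on schedules of bounded degree. The schedule and $\rho$ are worst case, but the noise is exactly that of the model. Our main tool is a PCP theorem in which a random constant fraction of a correct proof can be simulated without a witness.

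## 1 Introduction

We consider the task of ranking items from unreliable comparisons. Suppose that the teams of a league have a true order of strength, and that each game is won by the weaker team with some fixed probability. The most likely ranking is the one with the fewest upsets. Finding it is NP-hard for arbitrary results, but Braverman and Mossel [8] showed that it is easy when the results come from the model and every team plays every other team.

Now suppose that some games are cancelled. We may be willing to give up on the best ranking and ask only for one with no more upsets than the true order. Such a ranking always exists, and without noise a topological sort finds it. Can we find one when the only errors are independent coin flips?

### 1.1 The models

**Noisy comparisons.** A *schedule* is a multiset of pairs of items. It is *simple* if no pair is repeated. Each scheduled comparison agrees with the true order $\rho$ with probability $1-p=1/2+\gamma$, independently of the others. The *cost* of an order is the number of outcomes it contradicts. Likelihood decreases with cost, so $\sigma$ is likelier than nature exactly when
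$$\mathrm{cost}(\sigma)\le \mathrm{cost}(\rho).$$

**Mallows' model with incomplete rankings.** Here each expert ranks a prescribed subset of the items [14]. The probability of a ranking is proportional to $e^{-\beta j}$, where $j$ is the number of pairs it orders differently from $\rho$. Subsets of size two give the previous model, with repeated pairs allowed and $p=1/(1+e^\beta)$.

### 1.2 Our Contributions

An algorithm *comes within $x$ of nature* on a family of schedules if, for every schedule in the family and every $\rho$, it outputs an order of cost at most $\mathrm{cost}(\rho)+x$ with at least inverse-polynomial probability. The likelier-than-nature problem is the case $x=0$. Our lower bounds hold even for $x$ linear in $n$.

**Noisy comparisons.** Our main result concerns the model without resampling.

**Theorem 1.1.** *There is $p_0>0$ such that for every rational $p\in(0,p_0]$ there are $c,C>0$ with the following property. No randomized polynomial-time algorithm comes within $cn$ of nature on simple schedules*

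*(a) of maximum degree at most $C$, unless $\mathrm{NP}=\mathrm{RP}$;*

*(b) in which each item misses at most $n^\epsilon$ comparisons, for any fixed $\epsilon>0$, unless $\mathrm{NP}=\mathrm{RP}$;*

*(c) in which each item misses at most $\log^C n$ comparisons, unless the randomized Exponential Time Hypothesis (ETH) fails.*

An adaptation of the argument of [8] shows that part (c) is tight up to the exponent $C$.

**Theorem 1.2.** *Fix $\alpha>0$ and $0<p\le 1/4000$. On simple schedules in which each item misses at most $g$ comparisons, a deterministic algorithm running in time $2^{O(g)}\mathrm{poly}(n)$ finds a maximum-likelihood order with probability at least $1-n^{-\alpha}$.*

| Missing comparisons per item | Solution concept | Complexity |
|---|---|---|
| None | Maximum likelihood | Polynomial [8] |
| $O(\log n)$ | Maximum likelihood | Polynomial (Theorem 1.2) |
| $\log^C n$ | Likelier than nature | Not polynomial under randomized ETH (Theorem 1.1) |
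| $n^\epsilon$ | Likelier than nature | NP-hard under randomized reductions (Theorem 1.1) |

Table 1: Simple schedules at a sufficiently small constant error rate.

**Mallows' model.** With repeated pairs, the noise need not be small.

**Theorem 1.3.** *For every rational $p\in(0,1/2)$ there are $c,C>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm comes within $cn$ of nature on schedules in which each item takes part in at most $C$ comparisons, counted with repetition. The same therefore holds in Mallows' model with incomplete rankings, for every $\beta>0$ with $e^\beta$ rational.*

In Theorems 1.1(a) and 1.3 we have $\mathrm{cost}(\rho)\le Cn$. Hence it is also hard to come within a factor $1+c/C$ of nature's cost.

**Proofs that survive leakage.** The lower bounds rest on the following form of the PCP theorem.

**Theorem 1.4.** (Stated in full as Theorem 3.1.) *For every $\eta>0$ there is $\delta>0$ such that the following task is NP-hard under randomized reductions. We are given a bounded-degree graph containing an unknown independent set $I$, and each vertex independently reveals, with probability $\delta$, whether it is in $I$. We must find an independent set of size greater than $\eta|I|$.*

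Two cases remain open: simple schedules with $p$ close to $1/2$, and a uniformly random true order. The constant $p_0$ that our proof gives is extremely small.

### 1.3 Techniques

A reduction must generate outcomes with the distribution that the model prescribes, for a true order that encodes a witness. It does not know the witness. This is the main difficulty, since each outcome is correlated with the true order.

**Decoys.** We encode an independent set $I$, much as Karp [18] encodes a vertex cover in a feedback arc set. Each vertex receives many comparisons with a default direction. If the vertex is in $I$, nature reverses one of them at random. The noise produces other apparent reversals, so the outcomes look nearly the same in both cases.

With polynomially many decoys per vertex, the difference would be negligible. In our simple schedules, however, too many decoys let an algorithm beat nature merely by fitting the noise. At a constant noise rate we can afford only constantly many. The outcomes then behave as if a random constant fraction of the vertices revealed their membership in $I$.

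**Surviving the leak.** We alternate Dinur's gap amplification [11] with a secret-sharing step. Amplification multiplies the gap by a large constant, and each new label depends on at most $k$ old labels. Sharing protects each label against $t$ probes, and loses a factor in the gap that *does not depend on $t$*. We can therefore choose $t$ after $k$. Each round then doubles the gap, while a leak of rate $\delta$ after the round translates to a leak of rate $\delta^2$ before it. After logarithmically many rounds the gap is constant, and the original witness is almost never touched.

### 1.4 Related Work

**Related models.** Rubinstein and Vardi [23] introduced the likelier-than-nature concept and used it to handle stronger noise in Mallows' model. They also extended the algorithm of [8] to $\gamma=\tilde\Omega(\log^{-1/6}n)$. Fotakis, Kalavasis and Stavropoulos [14] found orders likelier than nature from incomplete rankings, provided that every pair appears together sufficiently often. Estimation on random and complete schedules is studied in [20, 22].

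The closest work on arbitrary schedules is by Makarychev, Makarychev and Vijayaraghavan [21], who obtain cost $(1+\epsilon)\mathrm{OPT}+n\,\mathrm{polylog}\,n$. Theorem 1.1(a) shows that for small $p$ and $\epsilon$ the additive term cannot be made $o(n)$ unless $\mathrm{NP}=\mathrm{RP}$. This holds even with nature's cost in place of $\mathrm{OPT}$.

**Worst case analysis.** Minimizing the cost is the feedback arc set problem, which is NP-hard [18] even on tournaments [2]. Hardness of optimization can survive random perturbation of the input [7]. Such results concern the optimum, which may be much better than nature's solution. For data drawn from a correctly specified model, evidence of hardness often comes from restricted classes of algorithms, as in the statistical query bound of [10] for halfspaces with random label noise.

**Advice and zero knowledge.** Constraint satisfaction with noisy or partial advice is studied in [9, 15]. Ghoshal, Makarychev and Makarychev [15] prove lower bounds in that setting, assuming ETH and the linear-size PCP conjecture. Theorem 1.4 assumes only $\mathrm{NP}\ne\mathrm{RP}$.

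The zero-knowledge PCPs of Kilian, Petrank and Tardos [19] and of Gur, O'Connor and Spooner [16] withstand adversarial queries, but their proofs are polynomially longer than the query bound. We need a constant fraction of the positions, chosen at random.

Our construction uses several known ideas:

- The sharing step follows polynomial secret sharing [5] and its use in zero-knowledge proofs [17]. It is analyzed by the three-dimensional test of [6].
- The observation that locally computable proofs preserve zero knowledge appears in [16].
- Circuits that tolerate a constant leakage rate were constructed by Ajtai [1], and by recursive encoding in [4].
- The passage from noisy observations to random probes is from [12].

## 2 Notations and Parameters

We write $[n]=\{1,\dots,n\}$, and $\sigma(i)$ for the position of item $i$ in the order $\sigma$. Throughout, $\varphi$ is a 3-CNF formula with $m$ clauses. The randomized ETH asserts that no randomized algorithm decides 3-SAT on $\nu$ variables in time $2^{o(\nu)}$.

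We let algorithms sample exactly from fixed finite distributions with rational probabilities. Using fair coins instead adds an error that can be made exponentially small.

### 2.1 Constraint Instances

**Definition 2.1.** *A $(\Sigma,D)$-instance $G$ consists of variables with labels in $\Sigma$ and a multiset of constraints. A constraint $e=(u,v)$ requires the labels of $u$ and $v$ to lie in a relation $R_e\subseteq\Sigma^2$; we allow $u=v$. Each variable appears in at least one and at most $D$ constraints. The size of $G$ is its number of constraints, and $\mathrm{unsat}(G)$ is the least fraction of them that an assignment violates.*

### 2.2 Sparse Random Sets

Independent probes become correlated when traced back through a reduction. The following property survives.

**Definition 2.2.** *A random set $X$ is $\delta$-sparse if $\Pr[S\subseteq X]\le\delta^{|S|}$ for every fixed set $S$.*

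**Lemma 2.3.** *Let $\{\Gamma(v)\}_{v\in V}$ be sets of size at most $C$, with no element in more than $k$ of them. If $X$ is $\delta$-sparse and $\tau\ge1$, then $\{v:|\Gamma(v)\cap X|\ge\tau\}$ is $2^C\delta^{\tau/k}$-sparse.*

*Proof.* We may assume $\delta\le1$. If the new set contains $S$, then $X$ contains a subset of $\bigcup_{v\in S}\Gamma(v)$ of size at least $\tau|S|/k$. There are at most $2^{C|S|}$ such subsets. □

## 3 Hiding a Solution from Random Probes

This section does not involve rankings. Its result is used in Sections 4 and 5.

**Theorem 3.1.** *For every $\eta>0$ there are a rational $\delta>0$, an integer $\Delta$, a polynomial-time reduction, and a randomized polynomial-time algorithm $\mathrm{Sim}$ as follows. The reduction maps $\varphi$ to an integer $N\ge m$ and a graph $H$ with at most $\Delta N$ vertices and maximum degree at most $\Delta$.*

1. *If $\varphi$ is unsatisfiable, every independent set of $H$ has size at most $\eta N$.*
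2. *If $\varphi$ is satisfiable, there is a random independent set $I$ of size $N$ with the following property. Let $X$ contain each vertex with probability $\delta$, independently of the other vertices and of $I$. Then $(X,\mathrm{Sim}(\varphi,X))$ is within total variation distance $2^{-m}$ of $(X,I\cap X)$.*

Theorem 1.4 follows by running the supposed algorithm on simulated advice. We accept $\varphi$ if it returns an independent set of size greater than $\eta N$.

### 3.1 Amplifying the Gap

We use three operations of Dinur [11]. Each runs in polynomial time, preserves satisfiability, and increases the size by a factor depending only on the alphabet and on the operation's parameter. We also record how each construction transforms a satisfying assignment. The constants $b_1,b_2,b_3>0$ are absolute.

- *Composition* turns an instance over any alphabet into one over a fixed alphabet, and multiplies $\mathrm{unsat}$ by at least $b_1$. A new label is either a symbol of the encoding of one old label, or an auxiliary symbol computed from the two labels of one old constraint.
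- *Preprocessing* keeps the alphabet and makes the constraint graph a regular expander with loops, of absolute constant degree. It multiplies $\mathrm{unsat}$ by at least $b_2$. Each variable is replaced by one copy per occurrence, and the copies inherit its label.
- *Powering* with parameter $u$, applied after these two operations, turns $G$ into an instance with $\mathrm{unsat}\ge b_3\sqrt u\,\min\{\mathrm{unsat}(G),1/u\}$. A new label lists the old labels within distance $\lceil u/2\rceil$ of a variable.

Applying them in this order, with $u$ large, gives the following. It is essential that $k$ does not depend on $\Sigma$ or $D$.

**Fact 3.2** ([11]). *There are constants $k,D_1,\epsilon_1>0$ and an alphabet $\Sigma_1$ as follows. For every $\Sigma$ and $D$ there are a constant $C_1$ and a polynomial-time map $\mathrm{Amp}$ from $(\Sigma,D)$-instances to $(\Sigma_1,D_1)$-instances. It multiplies the size by at most $C_1$, and:*

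1. *$\mathrm{unsat}(\mathrm{Amp}(G))\ge\min\{1152\,\mathrm{unsat}(G),\ \epsilon_1\}$.*
2. *Satisfying assignments of $G$ map to satisfying assignments of $\mathrm{Amp}(G)$. Each new label is efficiently computed from the labels of at most $k$ specified old variables, and each old variable is used by at most $C_1$ new ones.*

### 3.2 Sharing an Assignment

**Lemma 3.3.** *For every $\Sigma$, $D$ and $t\ge1$ there are $\Sigma_2,D_2,C_2$ and a polynomial-time map $\mathrm{Share}$ from $(\Sigma,D)$-instances to $(\Sigma_2,D_2)$-instances that multiplies the size by at most $C_2$. Each variable $v$ of $G$ has a set $\Gamma(v)$ of at most $C_2$ new variables, and each new variable lies in at most two of these sets. Moreover:*

1. *$\mathrm{unsat}(\mathrm{Share}(G))\ge\mathrm{unsat}(G)/576$.*
2. *Each satisfying assignment $a$ of $G$ gives a random satisfying assignment $\tilde a$ of $\mathrm{Share}(G)$. For a set $X$ of new variables, call $v$ exposed if $|\Gamma(v)\cap X|>t$. Then $\tilde a|_X$ can be sampled exactly, in polynomial time, from $G$, $X$ and the labels $a(v)$ of the exposed variables.*

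*Proof.* Let $r=2|\Sigma|t$ and fix a prime $q>8r$. Put $\ell=q-1$ and identify $\Sigma$ with a subset of $\mathbb F_q$.

For each constraint $e$, define a vector of three polynomials
$$\phi_e(y,y')=\Big(\prod_{s\in\Sigma}(y-s),\ \prod_{s\in\Sigma}(y'-s),\ \psi_e(y,y')\Big).$$
Here $\psi_e$ has degree less than $|\Sigma|$ in each variable, equals $0$ on $R_e$, and equals $1$ on $\Sigma^2\setminus R_e$. Thus $\phi_e$ has total degree at most $2|\Sigma|$, and it vanishes exactly on $R_e$.

We use polynomials in $Z_1,Z_2,Z_3$. A *plane of direction $i$* is a set $\{Z_i=\lambda\}\subset\mathbb F_q^3$ with $\lambda\ne0$. There are $\ell$ planes of each direction, and none contains the origin.

**The encoding.** Let $a$ satisfy $G$. Independently for each variable $v$, choose a uniformly random polynomial $f_v$ of total degree at most $t$ with $f_v(0)=a(v)$.

For $e=(u,v)$, the vector $\phi_e(f_u,f_v)$ has degree at most $r$ and vanishes at the origin. So there are vectors of polynomials $g_{e,1},g_{e,2},g_{e,3}$ of degree at most $r-1$ with
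$$\phi_e(f_u,f_v)=Z_1g_{e,1}+Z_2g_{e,2}+Z_3g_{e,3}.\tag{1}$$
Choose $g_e=(g_{e,1},g_{e,2},g_{e,3})$ uniformly among the solutions, independently for each $e$.

**The instance.** For every plane $\Pi$ there are variables $(v,\Pi)$ and $(e,\Pi)$. The assignment $\tilde a$ labels them by the restrictions to $\Pi$ of $f_v$ and of $(f_u,f_v,g_e)$, respectively.

A label is *legal* if it consists of polynomials on $\Pi$ with the degree bounds above and, in the case of $(e,\Pi)$, satisfies (1) on $\Pi$. An illegal label violates all constraints on its variable. Each $e=(u,v)$ gives rise to $9\ell^2$ constraints:

- For each of the $3\ell^2$ pairs $\Pi,\Pi'$ of planes of different directions, the labels of $(e,\Pi)$ and $(e,\Pi')$ agree on the line $\Pi\cap\Pi'$.
- For each $\Pi$, the first entry of the label of $(e,\Pi)$ equals the label of $(u,\Pi)$. Likewise, the second entry equals the label of $(v,\Pi)$. Each of these $6\ell$ constraints is included $\ell$ times.

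Clearly $\tilde a$ satisfies them all. Let $\Gamma(v)$ consist of the variables $(v,\Pi)$ and the variables $(e,\Pi)$ with $e$ incident to $v$.

**Soundness.** Fix any labeling. Call $e$ *sound* if fewer than $\ell^2/64$ of its constraints are violated. Since $9\cdot64=576$, it suffices to find an assignment of $G$ that satisfies every sound $e$.

Fix a sound $e=(u,v)$. Call $\Pi$ *good* if $(e,\Pi)$ appears in fewer than $\ell/4$ violated constraints. Each constraint involves at most two of these variables, so fewer than $\ell/8$ planes are not good. A good plane has a legal label and satisfies its constraints of the second kind.

Two good planes of different directions agree on their common line. Indeed, more than $\ell/2$ planes of the third direction agree with both. This gives more than $r$ points of the line at which the two labels coincide.

Choose $r+1$ good planes of direction 1, and apply Lagrange interpolation in $Z_1$ to their labels. We obtain polynomials $(\hat f,\hat f',\hat g)$ of degree at most $r$ in $Z_1$. Their degrees in $Z_2$ are at most $t$, $t$ and $r-1$, respectively. On any good plane of direction 2, they agree with that plane's label at $r+1$ values of $Z_1$, and hence identically.

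So $(\hat f,\hat f',\hat g)$ satisfies (1) at more than $7\ell/8>r$ values of $Z_2$. Both sides of (1) have degree at most $r$ in $Z_2$, so it holds identically. Evaluating at the origin gives $(\hat f(0),\hat f'(0))\in R_e$.

Finally, $\hat f$ restricts to the label of $(u,\Pi)$ on more than $7\ell/8$ planes of direction 2. At most one polynomial of degree at most $t$ in $Z_2$ can do so, since two would agree on more than $3\ell/4>t$ of these planes. Hence $\hat f(0)$ depends only on $u$, and not on $e$. The same holds for $\hat f'(0)$ and $v$. These values, extended arbitrarily, form the required assignment.

**Simulation.** To a set of planes $\{Z_i=\lambda\}$ associate the product of the factors $1-Z_i/\lambda$. This polynomial vanishes on the planes and equals $1$ at the origin. Let $P_v$ be this polynomial for the planes occurring in $\Gamma(v)\cap X$. Let $P_e$ be the one for the planes $\Pi$ with $(e,\Pi)\in X$. Then $P_e$ divides $P_v$ whenever $e$ is incident to $v$, and $\deg P_v\le t$ if $v$ is not exposed.

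The simulator sets $a^*(v)=a(v)$ for exposed $v$, and $a^*(v)=0$ otherwise. It draws each $f_v^*$ uniformly, of degree at most $t$, with $f^*_v(0)=a^*(v)$. For $e=(u,v)$ it forms
$$F_e^*=\phi_e(f^*_u,f^*_v)-\phi_e(a^*(u),a^*(v))\,P_e .$$
If both ends of $e$ are exposed, the second term is zero. Otherwise $\deg P_e\le t$. In both cases $F_e^*$ has degree at most $r$ and vanishes at the origin. The simulator draws $g_e^*$ uniformly among the solutions of $\sum_iZ_ig^*_{e,i}=F^*_e$ of degree at most $r-1$. It outputs the restrictions requested by $X$.

We couple this process with the real encoding. Take $f_v^*=f_v$ if $v$ is exposed, and $f_v^*=f_v-a(v)P_v$ otherwise. These polynomials have the correct joint distribution.

If both ends of $e$ are exposed, take $g_e^*=g_e$. Otherwise, $P_e$ divides both $f_u^*-f_u$ and $f_v^*-f_v$, so
$$F_e^*-\phi_e(f_u,f_v)=P_eW$$
for some vector of polynomials $W$. The left side vanishes at the origin, so $W(0)=0$. Write $W=\sum_iZ_iW_i$ with $\deg(P_eW_i)\le r-1$, and take $g^*_{e,i}=g_{e,i}+P_eW_i$.

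Given the polynomials $f_v$, this is a translation from one solution space onto the other. So the $g_e^*$ are independent and uniform, as required. The differences $f^*_v-f_v$ and $g_e^*-g_e$ vanish on all the planes where $X$ reads them. The two outputs therefore coincide. □

### 3.3 Alternating the Two Steps

Let $G_0$ have one variable for each clause of $\varphi$, whose label names a satisfying assignment of that clause. For each Boolean variable, require consecutive clauses containing it to agree on its value. Add an always-satisfied loop at each clause. Then $G_0$ has bounded degree and at most $4m$ constraints, and it is satisfiable exactly when $\varphi$ is.

Take $k,\Sigma_1,D_1,\epsilon_1$ from Fact 3.2, and apply Lemma 3.3 to $(\Sigma_1,D_1)$ with $t=6k$. Enlarging $\Sigma_2$ and $D_2$ if necessary, regard $G_0$ as a $(\Sigma_2,D_2)$-instance. Let $C_1$ be the constant of Fact 3.2 for $(\Sigma_2,D_2)$. Define
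$$G_{j+1}=\mathrm{Share}(\mathrm{Amp}(G_j)),\qquad J=\lceil\log_2 4m\rceil,\qquad \epsilon_2=\epsilon_1/576 .$$
Each round multiplies the size by a constant, so $G_J$ is computed in polynomial time. Also,
$$\mathrm{unsat}(G_{j+1})\ge\min\{2\,\mathrm{unsat}(G_j),\ \epsilon_2\}.$$
Thus $\mathrm{unsat}(G_J)\ge\epsilon_2$ if $\varphi$ is unsatisfiable.

If $\varphi$ is satisfiable, fix a satisfying assignment $a_0$ of $G_0$. Applying the two encodings in turn, with fresh randomness each time, gives random satisfying assignments $a_j$ of $G_j$.

**Lemma 3.4.** *Let $\delta_0=2^{-C_1-C_2}$. There is a polynomial-time algorithm that, given a satisfiable $\varphi$ and a set $X_J$ of variables of $G_J$, either fails or samples $a_J|_{X_J}$ exactly. Failure depends only on $\varphi$ and $X_J$. If $X_J$ is $\delta_0$-sparse, it has probability at most $m2^{-4m}$.*

*Proof.* We trace the probes backwards. Given $X_{j+1}$, let $Y_j$ be the set of variables of $\mathrm{Amp}(G_j)$ that it exposes. Let $X_j$ be the set of variables of $G_j$ used to compute the labels on $Y_j$. The algorithm fails if $X_0\ne\emptyset$.

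Otherwise it starts from the empty assignment $a_0|_{X_0}$. From a sample of $a_j|_{X_j}$ it computes the labels on $Y_j$, and then applies Lemma 3.3 to sample $a_{j+1}|_{X_{j+1}}$. By induction, each sample has the exact distribution.

Suppose that $X_{j+1}$ is $\delta'$-sparse, with $\delta'\le\delta_0$. By Lemma 2.3, $Y_j$ is $2^{C_2}(\delta')^{3k}$-sparse. By the same lemma, $X_j$ is $2^{C_1+C_2}(\delta')^3$-sparse, and so $(\delta')^2$-sparse. Each of the $m$ variables of $G_0$ therefore lies in $X_0$ with probability at most $\delta_0^{2^J}\le2^{-4m}$. □

### 3.4 Obtaining an Independent Set Instance

We finish with the conflict graph of [13], taken over expander walks as in [3]. Regular graphs of constant degree, with all nontrivial normalized eigenvalues at most $1/2$ in absolute value, can be constructed in polynomial time on any number of vertices. In such a graph, the fraction of $w$-step walks that stay inside a set of density $\mu$ is at most $((1+\mu)/2)^w$ [3].

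*Proof of Theorem 3.1.* Place such an expander on the variables of $G_J$. Choose a constant $w$ with $(1-\epsilon_2/(4D_2))^w\le\eta$, and let $N$ be the number of $w$-step walks.

A vertex of $H$ is a walk together with an assignment to its variables that violates no constraint among them. Two vertices are adjacent if their assignments disagree on a variable or together violate a constraint. Each variable lies on boundedly many walks, so $H$ has bounded degree and $O(N)$ vertices.

An independent set contains at most one vertex for each walk, and it defines a partial assignment that violates no constraint. Suppose that $\varphi$ is unsatisfiable and that $G_J$ has $M$ variables. Every extension of the partial assignment violates at least $\epsilon_2M/2$ constraints. So at least $\epsilon_2M/(2D_2)$ variables are unassigned. At most $\eta N$ walks avoid them, which proves part 1.

If $\varphi$ is satisfiable, let $I$ consist of all the walks, labeled according to $a_J$. Whether a vertex is in $I$ depends on at most $w+1$ labels, and each label affects boundedly many vertices. By Lemma 2.3, for a small enough constant $\delta$, the set of labels needed to determine $I\cap X$ is $\delta_0$-sparse. The algorithm $\mathrm{Sim}$ samples these labels by Lemma 3.4. It returns the empty set if any step fails or is undefined.

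To ensure $N\ge m$, take $m$ disjoint copies of $H$, with independent choices of $I$. The total error is at most $m^22^{-4m}\le2^{-m}$. □

## 4 Hardness with Repeated Pairs (Mallows' Model)

In this section we prove Theorem 1.3. We describe the reduction in enough generality to reuse it in Section 5.

**Proof outline.** We build a schedule from the graph $H$ of Theorem 3.1, and a true order from its random independent set (Subsection 4.1). The outcomes can be sampled without knowing this order (Subsection 4.2). Any order that does nearly as well as nature yields a large independent set (Subsection 4.3). Together these facts give an algorithm for 3-SAT (Subsection 4.4).

### 4.1 The Schedule and the True Order

The construction has constant parameters $s$, $Q$ and $K$, with $K$ odd. Each vertex $v$ of $H$ has two sets $A_v$ and $B_v$ of $s$ items each, and one further item $x_v$, its *hub*. The vertex $v$ owns the following ordered pairs, which we call *arcs*:

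- all pairs in $A_v\times B_v$;
- the *hub arcs*: $(a,x_v)$ for $a\in A_v$, and $(x_v,b)$ for $b\in B_{v'}$ with $v'$ adjacent to $v$.

We designate $Q$ of the arcs in $A_v\times B_v$ as *soft*. All other arcs are *hard*. A soft arc is compared once and a hard arc $K$ times. The number of items is $h=(2s+1)|V(H)|$.

An outcome is *backward* if it places the second item of its arc first, and *forward* otherwise. An order *reverses* an arc if it places the second item first. Define
$$\mathrm{gain}(\sigma)=\sum_{\text{arcs reversed by }\sigma}\big(\#\text{backward outcomes}-\#\text{forward outcomes}\big).$$
Then $\mathrm{cost}(\sigma)+\mathrm{gain}(\sigma)$ is the total number of backward outcomes, which does not depend on $\sigma$.

Suppose that $\varphi$ is satisfiable. Draw $I$ as in Theorem 3.1. Independently for each $v\in I$, choose a uniformly random soft arc $(a_v,b_v)$ of $v$. The true order $\rho$ lists six groups, each in a fixed internal order:

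1. the unchosen $A$-items;
2. the hubs of vertices outside $I$;
3. the chosen items $b_v$;
4. the chosen items $a_v$;
5. the hubs of vertices in $I$;
6. the unchosen $B$-items.

**Observation 4.1.** *The order $\rho$ reverses exactly the chosen arcs.*

*Proof.* An arc of $A_v\times B_v$ is reversed exactly when both its ends are chosen. Every hub follows its own set $A_v$. A hub in group 2 precedes all $B$-items. If $v\in I$, its neighbors are outside $I$, so their $B$-items are all in group 6. □

### 4.2 Generating the Outcomes

**Lemma 4.2.** *Suppose that $pQ\ge\delta^{-2}$. Given a satisfiable $\varphi$, one can sample in polynomial time outcomes that are within total variation distance $2^{-m}$ of those generated by the model from the random order $\rho$.*

*Proof.* The outcomes on hard arcs are independent of everything else, and each is backward with probability $p$.

Given $I$, the soft outcomes of different vertices are independent. They have one distribution $\mathcal P_0$ for $v\notin I$, and another distribution $\mathcal P_1$ for $v\in I$. Under $\mathcal P_0$, the likelihood ratio $\mathcal P_1/\mathcal P_0$ is an average of $Q$ independent variables. Each has mean $1$ and variance
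$$\frac{(1-2p)^2}{p(1-p)}\le\frac1p .$$
By Cauchy–Schwarz, the two distributions are within total variation distance $(pQ)^{-1/2}\le\delta$.

Let $\mathcal P_*$ be proportional to $\min\{\mathcal P_0,\mathcal P_1\}$. Then there are distributions $\mathcal P'_0,\mathcal P'_1$ with
$$\mathcal P_i=(1-\delta)\mathcal P_*+\delta\mathcal P_i'\qquad(i=0,1).$$
So the soft outcomes can be generated as follows. Put each vertex in $X$ independently with probability $\delta$. Use $\mathcal P_*$ outside $X$, use $\mathcal P_1'$ on $X\cap I$, and use $\mathcal P_0'$ on $X\setminus I$. This procedure needs only $I\cap X$, which we replace by $\mathrm{Sim}(\varphi,X)$. □

### 4.3 Decoding an Order

Call an arc *attractive* if most of its outcomes are backward. Call $v$ *clean* if its attractive arcs are all soft and no two of them share an item. Let $U_v=0$ if $v$ is clean. Otherwise, let $U_v$ be the number of backward outcomes on its arcs.

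**Observation 4.3.** *If an order reverses two disjoint pairs $(a,b)$ and $(a',b')$, then it reverses $(a,b')$ or $(a',b)$.*

*Proof.* Otherwise it would have $a<b'<a'<b<a$. □

**Lemma 4.4.** *From any outcomes and any order $\sigma$, one can efficiently compute an independent set of $H$ of size at least $\mathrm{gain}(\sigma)-\sum_vU_v$.*

*Proof.* Split the gain according to the owners of the arcs. A vertex that is not clean contributes at most $U_v$.

Let $v$ be clean, and suppose that $\sigma$ reverses $j$ of its attractive arcs. Each of these contributes $1$, and every other reversed arc contributes at most $-1$. By Observation 4.3, $\sigma$ reverses at least $\binom j2$ further arcs of $A_v\times B_v$. These are distinct and not attractive, because the attractive arcs form a matching. So $v$ contributes at most $j-\binom j2\le1$. Its contribution is positive only if $j\ge1$ and none of its hub arcs is reversed.

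Output the clean vertices with positive contribution. Their number is at least the stated bound. Suppose that two of them, $v$ and $v'$, are adjacent. Take reversed arcs $(a,b)\in A_v\times B_v$ and $(a',b')\in A_{v'}\times B_{v'}$. Then $\sigma$ has
$$b<a<x_v<b'<a'<x_{v'}<b,$$
which is impossible. □

### 4.4 The Reduction

Take $T\ge1$ copies of the construction, called *blocks*, so that $n=Th$. The true order lists the blocks consecutively and orders each by an independent copy of $\rho$. We may also add *cross arcs*, which go from an earlier block to a later one and are compared once. The true order reverses no cross arc. Put
$$c=\frac{\gamma}{4(2s+1)\Delta},\qquad\text{so that}\qquad cn\le\gamma TN/4 .$$

**Proposition 4.5.** *Suppose that $n\le2^{o(m)}$ and that:*

*(i) $\eta\le\gamma/2$ and $pQ\ge\delta^{-2}$;*

*(ii) $\mathbb E[U_v\mid\rho]\le\gamma/(8\Delta)$ for every $v$ and every possible $\rho$;*

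*(iii) except with probability $e^{-\Omega(n)}$, no order gains more than $cn$ on the cross arcs.*

*If a polynomial-time algorithm comes within $cn$ of nature on these schedules, then satisfiability of $\varphi$ can be decided with one-sided error in time $\mathrm{poly}(n,m)$.*

*Proof.* Sample the outcomes in each block by Lemma 4.2, and sample those on the cross arcs directly. Run the algorithm for its allotted time, and apply Lemma 4.4 to its output in each block. Accept if some block gives an independent set of size greater than $\eta N$. An unsatisfiable formula is never accepted.

Let $\varphi$ be satisfiable, so that $n\ge m$. First consider outcomes generated by the model. By Observation 4.1, nature's gain is a sum of $TN$ independent signs of mean $2\gamma$. Given $\rho$, the variables $U_v$ are independent and bounded, and their expectations sum to at most $\gamma TN/8$ over all blocks. By Hoeffding's inequality, except with probability $e^{-\Omega(n)}$,
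$$\mathrm{gain}(\rho)\ge\tfrac32\gamma TN\qquad\text{and}\qquad\sum U_v\le\tfrac14\gamma TN .$$

Suppose also that the event in (iii) holds and that $\mathrm{cost}(\sigma)\le\mathrm{cost}(\rho)+cn$. Then the $T$ decoded sets have total size at least
$$\tfrac32\gamma TN-cn-cn-\tfrac14\gamma TN\ \ge\ \tfrac34\gamma TN\ >\ \eta TN,$$
and we accept.

Let $n^{-\alpha}$ be a lower bound on the algorithm's success probability. On the simulated outcomes we accept with probability at least
$$n^{-\alpha}-e^{-\Omega(n)}-T2^{-m}\ \ge\ n^{-\alpha}/2$$
for large $m$. It remains to repeat the experiment $O(n^\alpha)$ times. □

*Proof of Theorem 1.3.* Take $\eta=\gamma/2$ and $T=1$, so there are no cross arcs. Let the soft arcs of $v$ form a perfect matching between $A_v$ and $B_v$, with $Q=s=\lceil1/(p\delta^2)\rceil$.

A vertex owns at most $R=s^2+(1+\Delta)s$ arcs, and it is clean unless one of its hard arcs is attractive. By Hoeffding's inequality,
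$$\mathbb E[U_v\mid\rho]\le KR\cdot Re^{-2\gamma^2K}.$$
So condition (ii) holds for a large odd constant $K$. The schedule has bounded degree and $n=\mathrm{poly}(m)$. Proposition 4.5 now gives the theorem. □

## 5 Noisy Comparisons Without Resampling

In this section we prove Theorems 1.1 and 1.2. We first remove the repeated pairs. We then fill in all the comparisons between blocks, and show that an algorithm gains little by fitting their noise.

### 5.1 Schedules of Bounded Degree

*Proof of Theorem 1.1(a).* Assume $p\le1/4$, so that $\gamma\ge1/4$, and take $\eta=1/8$. Then $\delta$ and $\Delta$ are absolute constants. Take $K=1$, let all of $A_v\times B_v$ be soft, and put
$$s=\Big\lceil\frac1{\delta\sqrt p}\Big\rceil,\qquad Q=s^2 .$$
The schedule is simple and has bounded degree, and condition (i) of Proposition 4.5 holds.

If $v$ is not clean, then one of three things has happened:

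- one of its hub arcs has a wrong outcome;
- a soft arc sharing exactly one item with its chosen arc has a wrong outcome;
- two of its soft arcs that share an item both have wrong outcomes.

The probability of this is at most
$$(1+\Delta)sp+2sp+s^3p^2=O(\sqrt p).$$

The number of backward outcomes of $v$ is at most one more than its number of wrong outcomes. The latter is binomial with mean $O(1)$. By Cauchy–Schwarz, $\mathbb E[U_v\mid\rho]=O(p^{1/4})$. The implied constants are absolute, so condition (ii) holds for all sufficiently small $p$. Apply Proposition 4.5 with $T=1$. □

For these parameters, $c\ge c_0\sqrt p$ with an absolute constant $c_0>0$.

### 5.2 Almost Complete Schedules

Now take $T$ blocks and include every cross arc. Each item then misses fewer than $h$ comparisons.

**Lemma 5.1.** *Fix $p\le10^{-3}$ and suppose that $h\ge\ln^3n$. Except with probability $e^{-\Omega(n)}$, no order gains more than $x=80\sqrt p\,n/\ln(1/p)$ on the cross arcs.*

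*Proof.* We count the sets $F$ of size $j$ that arise as the set of cross arcs reversed by some order $\sigma$.

Take a maximal matching in $F$, and let $m_i$ be the number of its arcs that start in block $i$. By Observation 4.3, any two of these $m_i$ arcs give a further arc of $F$, and different pairs give different arcs. Hence
$$j\ \ge\ \sum_i\frac{m_i(m_i+1)}2\ \ge\ \frac{(\sum_im_i)^2}{2T}.$$
So the set $M$ of matched items has size at most $\sqrt{8Tj}$. It meets every arc of $F$.

List $M$ in the order $\sigma$. The number of possible lists is at most
$$(n+1)^{\sqrt{8Tj}}\le\exp\big(j+2T\ln^2(n+1)\big)=e^{j+o(n)}.$$

For an item $u\notin M$, count the items of $M$ outside its block that precede it in $\sigma$. Subtract the number of items of $M$ in earlier blocks, and call the result $d_u$. Then $|d_u|$ is at most the number of arcs of $F$ at $u$, and so $\sum_{u\notin M}|d_u|\le j$.

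The list and the numbers $d_u$ determine $F$. Indeed, the predecessors of $u$ form a prefix of the list once the items of its own block are deleted, and $d_u$ gives the length of this prefix.

Let $z=4e\sqrt p$, which is less than $1/2$. The number of vectors in $\mathbb Z^n$ of $\ell_1$-norm at most $j$ is at most
$$z^{-j}\Big(\frac{1+z}{1-z}\Big)^n\le z^{-j}e^{3zn}.$$

A fixed $F$ gives gain at least $x$ only if at least $(j+x)/2$ of its outcomes are wrong. This has probability at most $2^jp^{(j+x)/2}$. The union bound is therefore
$$e^{3zn+o(n)}\,p^{x/2}\sum_{j\ge0}\Big(\frac{2e\sqrt p}{z}\Big)^j\ \le\ 2\exp\big((33-40)\sqrt p\,n+o(n)\big).\qquad\square$$

*Proof of Theorem 1.1(b) and (c).* Use the parameters of Subsection 5.1. Decrease $p_0$ so that $p_0\le10^{-3}$ and $80/\ln(1/p_0)\le c_0$. Lemma 5.1 then gives condition (iii) of Proposition 4.5 whenever $h\ge\ln^3n$. For satisfiable $\varphi$ we have $m\le h\le m^{O(1)}$, and we may reject at once if $h<m$.

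For (b), take $T=h^{\lceil1/\epsilon\rceil}$. Then $n=\mathrm{poly}(m)$, and $\ln^3n\le h\le n^\epsilon$ for large $m$. An algorithm within $cn$ of nature would put 3-SAT in RP.

For (c), take $T=2^{\lceil m^{1/4}\rceil}$. Then $\log n=\Theta(m^{1/4})$, so $\ln^3n\le h\le\log^Cn$ for a constant $C$ and large $m$. An algorithm within $cn$ of nature would decide 3-SAT in time $2^{O(m^{1/4})}$. A formula on $\nu$ variables has $O(\nu^3)$ distinct clauses, so this is $2^{o(\nu)}$. □

### 5.3 Algorithm

It remains to prove Theorem 1.2. The *dislocation* of an order $\sigma$ is $\max_v|\sigma(v)-\rho(v)|$. For an order on a subset of the items, both positions are measured within that subset. Let $w=\lceil200g+C_\alpha\ln n\rceil$, where $C_\alpha$ is a large constant.

**Lemma 5.2.** *Under the assumptions of Theorem 1.2, the following holds with probability at least $1-n^{-\alpha}$. For every $i\le n$, every minimum-cost order on $[i]$ has dislocation less than $w$.*

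*Proof.* Call a pair *faulty* if it is missing or its outcome is wrong. Fix $i$, an item $v\in[i]$, and an integer $L$ with $w\le L\le n$. At most $8L$ other items of $[i]$ lie within true distance $4L$ of $v$. Their comparisons with $v$ include at most $L/200$ missing ones, and at most $L/500$ wrong ones in expectation. By Hoeffding's inequality, at most $L/100$ are faulty, except with probability $e^{-\Omega(L)}$. By a union bound, we may assume this for all $i$, $v$ and $L$.

Suppose that a minimum-cost order $\sigma$ on $[i]$ has dislocation $L\ge w$. By symmetry, assume that $\sigma(v)=\rho(v)+L$. Let $W$ be the set of items that $\sigma$ places in the interval $[\rho(v)-L,\ \rho(v)+L)$.

The items of $W$ lie within true distance $2L$ of $v$, and $|W|\le2L$. So $W$ contains at most $L^2/100$ faulty pairs. Sorting $W$ according to $\rho$ cannot reduce the cost. Hence $\sigma$ and $\rho$ disagree on at most $L^2/50$ pairs in $W$.

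Moving $v$ to position $\rho(v)$ passes it over $L$ items. Suppose that $y$ of these truly precede $v$. The move changes the cost by at most $y-(L-y)+L/50$, so optimality gives $y\ge0.49L$.

These $y$ items occupy positions at least $\rho(v)$. Thus at least $y$ items that truly follow $v$ occupy positions below $\rho(v)$. By the definition of $L$, they too lie in $W$. This gives at least $y^2>L^2/50$ disagreements in $W$, a contradiction. □

*Proof of Theorem 1.2.* Given an order $\pi$, the dynamic program of [8] finds a cheapest order among those that place every item within $2w$ of its position in $\pi$. It takes time $2^{O(w)}\mathrm{poly}(n)$, since there are only $2^{O(w)}$ possible prefix sets of each size.

Assume the event of Lemma 5.2, and suppose that we have a minimum-cost order on $[i-1]$. Insert item $i$ in each possible position, run the dynamic program, and keep the cheapest result. Inserting $i$ at its true position gives an order of dislocation at most $w$. Every minimum-cost order on $[i]$ is within $2w$ of that order, so the result is optimal on $[i]$. After $n$ steps we have a maximum-likelihood order, in total time $2^{O(g)}\mathrm{poly}(n)$. □
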